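# THE DOWNLINK COST OF BYZANTINE-ROBUST DISTRIBUTED NON-CONVEX LEARNING UNDER MOBILE ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many bits a master node must send to $K$ workers to find an $\varepsilon$-stationary point of a non-convex cost over non-IID data, when $b$ replies are attacked in each round and the attacked workers may change. Let $d$ be the dimension, $L$ the smoothness, $\Delta$ the initial gap, $\zeta^2$ the gradient dissimilarity, and $T=L\Delta/\varepsilon^2$. Charging each recipient separately, we prove that *every* protocol sends $\Omega((b+1)dT)$ downlink bits, whatever compression, coding, sampling or local computation it uses. The bound requires $K$ and $T$ above a constant, $d\gtrsim T\log(KT)$, $\zeta^2\gtrsim\varepsilon^2+L\Delta/K$, and an uplink of at most $e^{d/(1000T)}$ bits. We give a method that matches it up to logarithmic factors when $\zeta/\varepsilon\le b\lesssim K\varepsilon^2/\zeta^2$ and $\zeta^2\le L\Delta$. Against a fixed Byzantine set, the same method needs only $\tilde O(dT\zeta/\varepsilon)$ bits in this range.

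***Index Terms***— Federated learning, Byzantine-robustness, communication complexity, lower bounds.

## 1. INTRODUCTION

A federated learning system trains a model through messages between a master node and many workers. These messages are expensive, and some of them are corrupted. A basic question is whether such a system can be both *Byzantine-robust* and *communication-efficient* when the cost is *non-convex* and the data are *non-IID*.

Many methods pursue both goals. He, Zhu and Ling [1] proposed C-RSA, which builds on robust stochastic model aggregation [2]. It compresses the downlink as well as the uplink: each worker receives only $l$ of the $d$ model coordinates per iteration. Other works combine compression with variance reduction, error feedback or momentum [3, 4, 5], or contact only a sample of the workers [6, 7]. All of them shorten a round, but shorter rounds may be more numerous. Their guarantees do not say how small the total can be.

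The answer depends on the attack. The Byzantine set may be *fixed*, or it may be *mobile* and change between rounds, as in [8, 9]. Mobile attacks also cover corrupted links and worst-case stragglers. They are a natural test for C-RSA, whose master node limits the effect of every message and keeps no record of the senders.

The known lower bounds address other questions. The works [10, 11] bound the error and the number of oracle queries under Byzantine attacks. The works [12, 13] study compression without attacks, for restricted classes of algorithms. In particular, [13] identifies the downlink as a bottleneck. Bounds for arbitrary protocols are known for approximate minimization [14] and discrete local search [15], also without attacks. In gradient coding, tolerating $b$ stragglers multiplies the *computation* by $b+1$ [16]. We know of no such law for the *communication* needed to train a model.

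Our contributions are as follows.

**C1)** We prove that mobile attacks force $\Omega((b+1)dT)$ downlink bits for all protocols, in high dimension and under the other conditions in the abstract (Theorem 2). The attacker only has to observe message lengths and erase replies.

**C2)** We give a method that sends $\tilde O((b+1+\zeta/\varepsilon)dT)$ bits, when $\zeta^2\le L\Delta$ and $b\lesssim K\min\{1,\varepsilon^2/\zeta^2\}$. Against fixed attacks the term $b$ disappears (Theorem 1).

**C3)** Where both theorems apply and $b\ge\zeta/\varepsilon$, they determine the bit complexity up to logarithmic factors. If $b/K$ is a constant, they determine the downlink cost up to a constant: the average worker must receive $\Omega(d)$ bits for each step of gradient descent (Corollary 1).

## 2. PROBLEM STATEMENT

Worker $k\in\{1,\dots,K\}$ holds a cost $f_k:\mathbb R^d\to\mathbb R$. The master node seeks $\hat x$ such that

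$$\|\nabla F(\hat x)\|\le\varepsilon,\qquad F=\frac1K\sum_{k=1}^K f_k. \tag{1}$$

**Definition 1 (Protocol).** In each round, the master node chooses some workers and sends each of them a nonempty binary string. Each chosen worker replies with a nonempty string, which depends on its cost and on the strings it has received so far. Private and shared randomness are free. Computation and the number of rounds are unlimited. The *downlink cost* and the *uplink cost* are the worst-case total lengths of the strings sent by the master node and by the workers, respectively.

A string sent to several workers is charged once per recipient. Workers have no clock, so silence carries no information.

**Definition 2 (Attacks).** A *mobile attack* replaces or erases at most $b$ replies in each round. It knows everything except the future private coins of the master node. A *fixed attack* is a mobile attack confined to $b$ workers chosen before the run. A protocol is *successful* against a class of attacks if (1) holds with probability at least $2/3$, for every attack in the class and all costs satisfying Assumptions 1–3 below.

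The usual objective, which averages over the regular workers only, is covered by fixed attacks: assign that average to each Byzantine worker as its nominal cost.

## 3. DYADIC SAMPLED AGGREGATION

Suppose the master node estimates each gradient from a fresh sample. A mobile attack spends its whole budget inside that sample, so about $b\zeta^2/\varepsilon^2$ workers are needed per step. We avoid the factor $\zeta^2/\varepsilon^2$ by estimating gradient *differences*. A difference over $2^j$ steps has norm proportional to $2^j$, but it is needed only once in $2^j$ steps. Recursive gradient estimates come from [17], their binary-tree arrangement from [18], the clipping of differences from [6], and the trimmed mean from [19].

Set

$$\alpha=\frac{\varepsilon}{120},\quad I=\Big\lceil\frac{L\Delta}{\alpha^2}\Big\rceil,\quad \kappa=\max\Big\{2,\frac\zeta\alpha\Big\},\quad J=\lceil2\log_2\kappa\rceil .$$

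Against mobile attacks, let $b_0=b_1=b$. Against fixed attacks, let $b_0=0$ and $b_1=\min\{b,\lceil\log_2(100I)\rceil\}$. The sample sizes are

$$m_j=\min\{K,\lceil2^jJ^2(b_0+\kappa)\rceil\}\ \ (0\le j<J),\qquad m_J=\min\{K,\lceil8(b_1+1)\kappa^2\rceil\}.$$

Samples are uniform, private and drawn without replacement. Workers round their replies to a grid, with Euclidean error at most $\alpha/J$. A missing or malformed reply is read as zero. The operator $Q$ rounds each coordinate toward zero, to a multiple of $1/(4\sqrt d)$.

> **Algorithm 1** Dyadic Sampled Aggregation at Step $i=0,\dots,I-1$, from $x^0=0$
>
> **Master Node**
> 1. Let $j\le J$ be the largest integer such that $2^j$ divides $i$. Sample $m_j$ workers.
> 2. If $j=J$, request $\nabla f_k(x^i)$. In each coordinate, discard the $b_1$ largest and $b_1$ smallest values. Let $v^i$ be the average of the rest.
> 3. If $j<J$, request $\nabla f_k(x^i)-\nabla f_k(x^{i-2^j})$. Project each reply onto the ball of radius $2^j\alpha$. Let $v^i$ be $v^{i-2^j}$ plus the average of the projections.
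> 4. Set $x^{i+1}=x^i-(\alpha/L)\,Q(e^i)$, where $e^i$ is a unit vector along $v^i$.
>
> **Sampled Worker $k$**
>
> Receive the one or two points, and send the requested vector.
>
> **Output:** a uniformly random point among $x^0,\dots,x^{I-1}$.

## 4. CONVERGENCE ANALYSIS

### 4.1. Assumptions

**Assumption 1 (Smoothness).** *Every $\nabla f_k$ is $L$-Lipschitz.*

**Assumption 2 (Dissimilarity).** *For every $x$, $\frac1K\sum_k\|\nabla f_k(x)-\nabla F(x)\|^2\le\zeta^2$.*

**Assumption 3 (Initial gap).** *$F(0)-\inf F\le\Delta$.*

Throughout, $T=L\Delta/\varepsilon^2$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 4.2. Convergence and Communication Cost

**Theorem 1 (Upper bounds).** *Suppose that $T\ge2$, $\zeta^2\le L\Delta$ and $b\le cK\min\{1,\varepsilon^2/\zeta^2\}$.*

*(i) Against mobile attacks, Algorithm 1 is successful, and both of its costs are $O\big((b+1+\zeta/\varepsilon)\,dT\log^4(KT)\big)$.*

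*(ii) Against fixed attacks, it is successful, and both costs are $O\big((1+\zeta/\varepsilon)\,dT\log^4(KT)\big)$.*

*(iii) A variant is successful against mobile attacks, with downlink cost $O(KdT)$ and uplink cost polynomial in $K$, $d$ and $T$.*

The condition on $b$ allows $\varepsilon^2$ to be of order $\zeta^2b/K$, the known limit on accuracy [10].

*Proof.* Choose $c$ so that $\kappa^2b/K\le1/100$.

*Steps with $j=J$.* Under a fixed attack with $b_1<b$, the sample contains more than $b_1$ attacked workers with probability at most
$$\Big(\frac{e\,m_Jb}{Kb_1}\Big)^{b_1}\le2^{-b_1}\le\frac1{100I}.$$
We switch the attack off in such rounds, which changes the run with probability at most $0.01$. In both models, at most $b_1$ of the $m=m_J\ge4b_1$ replies are now altered.

Consider one coordinate of the unaltered replies, with empirical standard deviation $s$. The attack moves each order statistic by at most $b_1$ ranks. Hence the trimmed mean lies between the averages of the smallest and of the largest $m-2b_1$ unaltered values. By the Cauchy–Schwarz inequality, both averages are within
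$$\frac{s\sqrt{2b_1m}}{m-2b_1}\le s\sqrt{\frac{8b_1}{m}}\le\frac s\kappa$$
of the unaltered mean. Summing over coordinates, the expected trimming error is at most $(\zeta+\alpha)/\kappa\le2\alpha$. Rounding adds at most $\alpha$. Sampling adds at most $\zeta/\sqrt m\le\alpha$ if $m<K$, and nothing otherwise. The expected error is thus at most $4\alpha$.

*Steps with $j<J$.* Each requested difference has norm at most $2^j\alpha$. Their variance across workers is at most
$$\min\{4^j\alpha^2,4\zeta^2\}\le2^{j+1}\kappa\alpha^2.$$
Sampling and rounding therefore contribute at most $(\sqrt2+1)\alpha/J$ in expectation.

The attack contributes at most $2^{j+1}\alpha$ times the attacked fraction of the sample. For a mobile attack with $m_j<K$, this is at most $2\alpha/J^2$. In the other cases, its expectation is at most $2^{j+1}\alpha b/K$, and these terms sum over $j$ to at most $4\kappa^2\alpha b/K\le\alpha$.

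*Descent.* The error of $v^i$ is the sum of the errors of at most one step for each $j\le J$. So $\mathbb E\|v^i-\nabla F(x^i)\|\le10\alpha$. Since $\|Q(e^i)\|\le1$ and $\|Q(e^i)-e^i\|\le1/4$,

$$F(x^{i+1})\le F(x^i)-\frac\alpha L\Big(\frac34\|\nabla F(x^i)\|-2\|v^i-\nabla F(x^i)\|\Big)+\frac{\alpha^2}{2L}.$$

Summing gives $\mathbb E\|\nabla F(\hat x)\|\le30\alpha=\varepsilon/4$. By Markov's inequality, the total failure probability is at most $0.26$.

*Costs.* Each level $j<J$ occurs at most $I/2^j$ times, and level $J$ at most $I/2^J+1$ times. As $\kappa^2\le4I$, the number of requests is $O\big(I[J^3(b_0+\kappa)+b_1+1]\big)$, with $J=O(\log T)$.

Up to a known scale, $x^i$ is an integer vector with $\ell_1$-norm at most $4dI$, so it takes $O(d\log T)$ bits. A reply has norm at most $\sqrt{2L\Delta}+I\alpha+\sqrt K\zeta$, so it takes $O(d\log(KT))$ bits. This proves (i) and (ii).

For (iii), send every worker $Q(e^{i-1})$ at step $i$, together with a bit saying whether it is sampled. This takes $O(d)$ bits per worker and lets all workers track the iterates. ∎

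## 5. COMMUNICATION LOWER BOUND

**Theorem 2 (Lower bound).** *Suppose that $K\ge C$, $T\ge C$, $0\le b<K$, and*

$$\zeta^2\ge C\Big(\varepsilon^2+\frac{L\Delta}{K}\Big),\qquad d\ge C\,T\log(KT).$$

*Every protocol that is successful against mobile attacks, and has uplink cost at most $e^{d/(1000T)}$, has downlink cost at least*

$$c\,(b+1)\,d\,T .$$

*In particular, this bounds the sum of the two costs of every successful protocol. The result holds even if the attack only observes message lengths and erases replies.*

The hard costs also satisfy $\|\nabla f_k\|\le C\sqrt{L\Delta}$. They therefore meet all three assumptions of [1], with a zero regularizer and exact gradients.

The instance is a chain of $\Theta(T)$ stages. At each stage, half of the workers turn a short *tag* into an $\Omega(d)$-bit *pointer*, and the other half turn that pointer into the next tag. The model stores all tags, but reuses one workspace for the pointers. The attack silences every worker that has received enough bits to know the current pointer, so the master node must pay for $b+1$ copies.

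Chains of this kind follow [20], and the two alternating tables are a form of pointer chasing [21]. Communication hardness was embedded in local search in [15]. Hiding a common element among sparse random sets is in the spirit of [22].

### 5.1. The Random Instance

Let $S=\lfloor c_1T\rfloor$, where the constant $c_1\le1$ is fixed at the end. Put

$$p=\Big\lfloor\frac d{2S}\Big\rfloor,\quad N=\lfloor e^{d/(640S)}\rfloor,\quad n=N^8,\quad \ell=\Big\lfloor\frac d{100}\Big\rfloor .$$

The condition on $d$ gives $N\ge100KSd$ and $N\ge e^{d/(1000T)}$.

Write $x=(x_1,\dots,x_S,y)$, with blocks $x_t\in\mathbb R^p$ and workspace $y\in\mathbb R^{d-Sp}$. By the Gilbert–Varshamov bound, $\mathbb R^r$ contains $e^{r/8}$ unit vectors at pairwise distance at least $1$. Fix such sets of *tags* $\mathcal Z\subset\mathbb R^p$ and *pointers* $\mathcal U\subset\mathbb R^{d-Sp}$, so that

$$|\mathcal Z|\ge N^{20},\qquad |\mathcal U|\ge e^{d/16}\ge 2\cdot4^\ell N^{11}. \tag{2}$$

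Draw independent uniform *secrets* $\sigma_0=u_1\in\mathcal U$ and $\sigma_t=(z_t,u_{t+1})\in\mathcal Z\times\mathcal U$ for $1\le t\le S$. Split the workers into two types, each forming at least a third of the total. Given the secrets, data are drawn independently across workers and stages $t=1,\dots,S$.

- **Type I.** The *unplanted* data are a list of $n$ independent uniform pairs in $\mathcal Z\times\mathcal U$. *Planting* replaces a uniformly chosen entry by $(z_t,u_{t+1})$. These workers also receive $u_1$.
- **Type II.** The *unplanted* data are $n$ independent uniform tags $z^1,\dots,z^n$ and a uniformly random map $g:\mathcal U\to\{1,\dots,n\}$. *Planting* replaces $z^{g(u_t)}$ by $z_t$.

In the actual instance, every stage is planted. Let $\mathcal Z_{k,t}$ be the set of tags that worker $k$ holds at stage $t$. It contains $z_t$, and we call its other elements *decoys*. An instance is *clean* if, at every stage, the $K(n-1)$ decoys are distinct from each other and from $z_t$. By (2), this has probability at least $1-S(Kn)^2/|\mathcal Z|\ge0.99$.

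### 5.2. The Cost Functions

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Define

$$V(r)=\int_{-\infty}^r\chi,\qquad s(r)=V(r-1)-V(r-3),\qquad q(v)=\frac{\|v\|^2}{1+\|v\|^2},$$

$$\beta(v)=1-\chi(4\|v\|-1),\qquad h(v,z)=\beta\Big(\frac v{\|v\|}-z\Big).$$

The bump $\be�ta$ equals $1$ for $\|v\|\le1/4$ and $0$ for $\|v\|\ge1/2$. Bumps around different tags, or different pointers, therefore do not overlap. For a set $Z$ of tags, the *lock* is

$$G(v;Z)=V(\|v\|-3)+s(\|v\|)\Big(1-2\sum_{z\in Z}h(v,z)\Big).$$

With $a(v)=\chi(\|v\|-2)$, the weight of stage $t$ is

$$w_t(x)=1-\chi\Big(4a(x_t)^2+4\sum_{i<t}(1-a(x_i))^2\Big).$$

If $w_t(x)>0$, then $a(x_t)<1/2$ and $a(x_i)>1/2$ for all $i<t$. Hence at most one weight is nonzero, and for that $t$ we have $\|x_t\|<3$ and, if $t>1$, $\|x_{t-1}\|>2$.

Let $\theta\in(0,1)$ be a small absolute constant. Worker $k$ has cost

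$$f_k(x)=\sum_{t=1}^SG(x_t;\mathcal Z_{k,t})+\theta\Big[V(\|y\|-2)+\sum_{t=1}^Sw_t(x)W_{k,t}(x)\Big]. \tag{3}$$

For type I, $W_{k,1}=q(y-u_1)$. For $t>1$, summing over the worker's list at stage $t-1$,

$$W_{k,t}=\sum_{(z,u)}h(x_{t-1},z)\,q(y-u).$$

For type II, using the worker's data at stage $t$,

$$W_{k,t}=-\theta\sum_{u\in\mathcal U}\beta(y-u)\,\langle x_t,z^{g(u)}\rangle .$$

**Lemma 1.** *On a clean instance, Assumptions 1–3 hold with $L=C$, $\zeta^2=C(1+S/K)$ and $\Delta=CS$, and $\|\nabla f_k\|\le C\sqrt S$. If $\theta$ is small enough and $K\ge\theta^{-3}$, then $\|\nabla F(x)\|\le\theta^3$ implies $x_S\ne0$ and $\|x_S/\|x_S\|-z_S\|<1/2$.*

*Proof.* *Regularity.* Each lock is at least $-2$, has gradient and Hessian of norm at most $C$, and acts on its own block.

Let $A$ be the argument of $\chi$ in $w_t$. Its gradient has norm at most $C\sqrt A$, and its Hessian is block diagonal and bounded. So $w_t$ has bounded first and second derivatives. Where $w_t>0$, the sum defining $W_{k,t}$ has at most one nonzero term, which is bounded together with two derivatives. Thus the bracket in (3) is at least $-C$, is at most $C$ at the origin, and has gradient and Hessian of norm at most $C$. This gives the bounds on $L$, $\Delta$ and $\|\nabla f_k\|$.

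In each block, the decoy terms of at most one worker have a nonzero gradient. Their squared gradients therefore sum to at most $CS$ over all workers. The other lock terms are common to all workers, so $\zeta^2\le C(1+S/K)$. It also follows that the gradient of the averaged lock in block $t$ is $\nabla G(x_t;\{z_t\})+O(1/K)$.

*Every block is open or locked.* Put $r=\|v\|$ and $h=h(v,z)$. The radial derivative of $G(v;\{z\})$ is
$$(1-2h)s'(r)+\chi(r-3),\qquad s'(r)=\chi(r-1)-\chi(r-3).$$
There are four cases in which the gradient is large.

- If $r\ge4$, the radial derivative is $1$.
- If $2\le r\le4$ and $h\le1/4$, it is at least $1/2$.
- If $2\le r\le3$ and $h\ge3/4$, it is at most $-1/2$.
- If $2\le r\le4$ and $1/4\le h\le3/4$, the tangential gradient has norm at least $c$.

Suppose $\|\nabla F(x)\|\le\theta^3$. Then $\|\nabla G(x_t;\{z_t\})\|\le C\theta$ for every $t$, which excludes these cases. Each block is therefore either *open*, meaning $\|x_t\|<2$, or *locked*, meaning $\|x_t\|>3$ and $h(x_t,z_t)>3/4$.

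*No block is open.* Otherwise let $t$ be the first open block. Near $x$, the weight $w_t$ is $1$ and the others vanish. If $t>1$, block $t-1$ is locked, so it selects the planted pair of every type I worker. Hence, for some $\lambda\in[1/4,1]$,

$$\theta^{-1}\nabla_yF=\nabla_yV(\|y\|-2)+\lambda\nabla q(y-u_t)+O(\theta).$$

If $\|y-u_t\|\ge1/4$, take the inner product with the unit vector along $y-u_t$. The first two terms are nonnegative. The first is at least $1/3$ when $\|y\|\ge3$, and the second is at least $c$ when $\|y\|\le3$. This contradicts $\|\nabla F\|\le\theta^3$. So $\|y-u_t\|<1/4$.

Every type II worker now selects $z_t$. For some $\lambda'\ge\theta^2/3$,

$$\nabla_{x_t}F=\nabla G(x_t;\{z_t\})-\lambda'z_t+O(1/K).$$

We claim that the first two terms have a sum of norm at least $\lambda'/5$. This is clear if $x_t=0$. Otherwise let $e=x_t/\|x_t\|$.

- If $\|e-z_t\|\le1/4$, then $h=1$, and the radial component is at most $-0.9\lambda'$.
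- If $\|e+z_t\|\le1/4$, then $h=0$, and the radial component is at least $0.9\lambda'$.
- Otherwise the tangential part of $z_t$ has norm at least $1/5$. The tangential part of $\nabla G$ is a nonpositive multiple of it, so the two terms do not cancel.

Thus $\|\nabla F\|\ge\theta^2/15-C\theta^3>\theta^3$, a contradiction. All blocks are locked, including block $S$. ∎

### 5.3. The Attack

The attack divides the run into *phases*. A worker is *heavy* once it has received more than $\ell$ bits in the current phase. In each round, after the master node has sent its messages, the attack acts as follows.

- If at most $b$ workers are heavy, it erases their replies.
- Otherwise it ends the phase and resets all counts to zero. The replies of this round are delivered, and they belong to the new phase.

This is a valid mobile attack. Each completed phase contains at least $(b+1)(\ell+1)$ downlink bits.

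**Lemma 2.** *Fix a deterministic protocol that, on all data, sends fewer than $(b+1)(\ell+1)S$ downlink bits and has replies of at most $N$ bits each. Under this attack, the master node guesses $z_S$ with probability at most $0.04$.*

We first show that a limited number of bits says little about where an item might be planted. Distances between laws are in total variation.

**Lemma 3.** *Let $\mu$ be a law of one worker's data in which stage $t$ is unplanted and independent of the other stages. Let $\nu=\mu(\cdot\mid R)$, where $\mu(R)\ge e^{-2N^2}$.*

*(a) For type I, a uniformly chosen entry of the stage $t$ list is, under $\nu$, within $N^{-3}$ of uniform on $\mathcal Z\times\mathcal U$.*

*(b) For type II, the tag $z^{g(u)}$ is, under $\nu$, within $2N^{-3}$ of uniform on $\mathcal Z$, except for at most $2N^8$ pointers $u$.*

*Proof.* The Kullback–Leibler divergence of $\nu$ from $\mu$ is at most $2N^2$. The list entries are independent under $\mu$, so their marginal divergences sum to at most $2N^2$. By convexity, a uniformly chosen entry has divergence at most $2N^2/n=2N^{-6}$. Pinsker's inequality gives (a). The same argument applies to a uniformly chosen tag of a type II worker.

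For (b), the chain rule shows that the divergences of the values $g(u)$ from uniform, conditional on the tags, also sum to at most $2N^2$. At most $2N^8$ of them exceed $N^{-6}$. For every other $u$, the joint law of the tags and $g(u)$ is within $N^{-3}$ of the law in which $g(u)$ is an independent uniform index. The triangle inequality gives (b). ∎

*Proof of Lemma 2.* At most $S-1$ phases are completed. We append empty phases so that there are exactly $S$. The downlink has at most $KdS\le N$ bits, so there are at most $N$ replies.

Given a transcript, let $R_k^t$ be the set of data of worker $k$ that are consistent with its delivered replies in phases $1,\dots,t$. The set $R_k^0$ is the whole data space. Let $\mu_k^t$ be the law of its data with stages $1,\dots,t$ planted and the later ones unplanted. This law depends only on $\sigma_0,\dots,\sigma_t$. Define

$$\rho_{k,t}=\frac{\mu_k^t(R_k^t)}{\mu_k^{t-1}(R_k^t)}.$$

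*An ideal run.* We compare the actual run with one in which the secrets are drawn late. First draw $\sigma_0$. For $t=1,\dots,S$:

1. Redraw each worker's data independently from $\mu_k^{t-1}(\cdot\mid R_k^{t-1})$.
2. Run phase $t$.
3. Draw $\sigma_t$, uniformly and independently of the past.

Stop with a *failure* as soon as a delivered reply has conditional probability below $2^{-2N}$, given the transcript and secrets so far, or some $\rho_{k,t}$ is below $1-1/N$.

Consider secrets $\sigma$ and a transcript of the ideal run without failure. The master node and the attack are deterministic, and the workers' data are independent given the secrets. So the probabilities of this outcome in the two runs are

$$P_{\rm actual}=P(\sigma)\prod_k\mu_k^S(R_k^S),\qquad P_{\rm ideal}=P(\sigma)\prod_k\prod_{t=1}^S\frac{\mu_k^{t-1}(R_k^t)}{\mu_k^{t-1}(R_k^{t-1})}.$$

Their ratio telescopes:

$$\frac{P_{\rm actual}}{P_{\rm ideal}}=\prod_{k,t}\rho_{k,t}\ge1-\frac{KS}N\ge0.99. \tag{4}$$

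It remains to show that the ideal run rarely fails.

*Unlikely replies.* A reply has fewer than $2^{N+1}$ possible values. The first kind of failure therefore has probability at most $N2^{N+1}2^{-2N}\le0.01$.

Suppose that phase $t$ ends without a failure so far. Then $\mu_k^{t-1}(R_k^t)$ equals the product of the conditional probabilities of worker $k$'s delivered replies, multiplied by $\prod_{i<t}\rho_{k,i}$. It is at least $2^{-2N^2-1}\ge e^{-2N^2}$. So Lemma 3 applies to $\nu=\mu_k^{t-1}(\cdot\mid R_k^t)$.

*Type I workers.* The likelihood ratio of planted to unplanted data is $|\mathcal Z||\mathcal U|$ times the fraction of list entries equal to $\sigma_t$. Its expectation under $\nu$ is $\rho_{k,t}$. Hence $\rho_{k,t}$ is the density of the law in Lemma 3(a), relative to the uniform law, evaluated at $\sigma_t$. Since $\sigma_t$ is fresh and uniform,
$$\mathbb E_{\sigma_t}(1-\rho_{k,t})_+\le N^{-3}.$$

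*Type II workers.* Here the likelihood ratio is $|\mathcal Z|\cdot\mathbf 1\{z^{g(u_t)}=z_t\}$. In the same way,
$$\mathbb E_{\sigma_t}(1-\rho_{k,t})_+\le2N^{-3},$$
unless $u_t$ is one of the exceptional pointers in Lemma 3(b).

The set $R_k^t$ can depend on $u_t$, and this is where the attack is used. At the start of phase $t$, condition on the transcript, on the secrets other than $u_t$, and on worker $k$'s redrawn data. The pointer $u_t$ has just been drawn and does not enter $\mu_k^{t-1}$, so it is still uniform.

Under this conditioning, $R_k^t$ is determined by the messages that worker $k$ receives in phase $t$ and whose replies are delivered in that phase. They form an initial sequence of nonempty strings of total length at most $\ell$, because the worker is silenced once it is heavy. There are at most $4^\ell$ such sequences.

So $R_k^t$ is one of at most $4^\ell$ sets that do not depend on $u_t$. Each of them that is large enough for Lemma 3 has at most $2N^8$ exceptional pointers. By (2), $u_t$ is exceptional for one of these sets with probability at most
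$$\frac{4^\ell\cdot2N^8}{|\mathcal U|}\le N^{-3}.$$

*Conclusion.* By Markov's inequality, a given $\rho_{k,t}$ causes the first failure with probability at most $3N^{-2}$. The second kind of failure thus has probability at most $3KS/N^2\le0.01$.

In the ideal run, $z_S$ is drawn after the transcript is complete, so it is guessed with probability at most $1/|\mathcal Z|\le0.01$. With probability at least $0.97$, there is no failure and the guess is wrong. By (4), the guess in the actual run is wrong with probability at least $0.97\cdot0.99>0.96$. ∎

### 5.4. Proof of Theorem 2

Fix $\theta$ as in Lemma 1, and let $C_1\ge1$ be the constant in its regularity bounds. Put $\gamma=\varepsilon/\theta^3$ and $\eta=C_1\gamma/L$, and give worker $k$ the cost $\gamma\eta f_k(x/\eta)$.

On a clean instance, these costs are $L$-smooth. With $c_1=\theta^6/C_1^2$, their initial gap is at most $C_1^2\gamma^2S/L\le\Delta$. Their dissimilarity is at most $C(\varepsilon^2+L\Delta/K)$, and their gradients have norm at most $C\sqrt{L\Delta}$. Assumptions 1–3 thus hold. By Lemma 1, any output satisfying (1) determines $z_S$.

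Suppose a successful protocol has uplink cost at most $N$ and downlink cost below $(b+1)(\ell+1)S$. Enforce both limits on all data by truncation, which changes nothing on clean instances. The master node then guesses $z_S$ with probability at least $0.99\cdot2/3$. Fixing the coins gives a deterministic protocol that does at least as well, contradicting Lemma 2.

The downlink cost is therefore at least $(b+1)(\ell+1)S\ge c(b+1)dT$. If the uplink cost exceeds $N$, it alone exceeds this bound, which proves the claim about the sum. ∎

### 5.5. Consequences and Limitations

**Corollary 1.** *Suppose that the conditions of both theorems hold and $b\ge\zeta/\varepsilon$.*

*(a) Against mobile attacks, the least total cost lies between $c\,bdT$ and $C\,bdT\log^4(KT)$. Against fixed attacks, it is at most $C(\zeta/\varepsilon)\,dT\log^4(KT)$.*

*(b) If $b/K$ is a positive constant, the least downlink cost against mobile attacks is $\Theta(KdT)$, among protocols with uplink cost at most $e^{d/(1000T)}$.*

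Both parts follow directly from Theorems 1 and 2. In (b), the condition on $d$ ensures that the polynomial uplink of Theorem 1(iii) is allowed. The conditions are compatible: take $\zeta/\varepsilon$ a large constant, $b/K$ a small constant, $K\ge T\ge C$, and $d$ large. In this case mobility raises the total cost by a factor of order $K$, up to logarithms.

Theorem 2 also limits downlink sparsification. Suppose each worker receives $O(l)$ bits per iteration, as in C-RSA with constant precision, and $b/K$ is a constant. Under the conditions of the theorem, solving (1) takes $\Omega\big((d/l)\,L\Delta/\varepsilon^2\big)$ iterations in the worst case. Whatever is saved per iteration is spent on additional iterations.

The factor $b$ relies on charging each recipient separately and on an attacker who sees which workers are contacted. We do not claim it for a broadcast channel that is charged once, or for attacks chosen before the run. We leave open the case $d\ll T\log(KT)$, the exact complexity for $b<\zeta/\varepsilon$, and the logarithmic gap when $b\ll K$.

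## 6. REFERENCES

[1] X. He, H. Zhu, and Q. Ling, "Byzantine-robust and communication-efficient distributed non-convex learning over non-IID data," ICASSP, 2022.

[2] L. Li, W. Xu, T. Chen, G. B. Giannakis, and Q. Ling, "RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets," AAAI, 2019.

[3] A. Rammal, K. Gruntkowska, N. Fedin, E. Gorbunov, and P. Richtárik, "Communication compression for Byzantine robust learning: New efficient algorithms and improved rates," AISTATS, 2024.

[4] D. Gupta, A. Honsell, C. Xu, N. Gupta, and G. Neglia, "Reconciling communication compression and Byzantine-robustness in distributed learning," arXiv:2508.17129, 2025.

[5] Y. Li, C. Liu, and Y. Yi, "Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction," arXiv:2603.15144, 2026.

[6] G. Malinovsky, P. Richtárik, S. Horváth, and E. Gorbunov, "Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences," NeurIPS, 2024.

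[7] Y. Allouah et al., "Byzantine-robust federated learning: Impact of client subsampling and local updates," ICML, 2024.

[8] Y. Chen, L. Su, and J. Xu, "Distributed statistical machine learning in adversarial settings: Byzantine gradient descent," Proceedings of the ACM on Measurement and Analysis of Computing Systems, 2017.

[9] R. Dorfman, N. Yehya, and K. Y. Levy, "Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers," arXiv:2402.02951, 2024.

[10] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," ICLR, 2022.

[11] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[12] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

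[13] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

[14] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[15] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," STOC, 2019.

[16] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," ICML, 2017.

[17] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[18] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," ICML, 2021.

[19] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," ICML, 2018.

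[20] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," Mathematical Programming, 2020.

[21] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," SIAM Journal on Computing, 1993.

[22] L. Babai, P. Frankl, and J. Simon, "Complexity classes in communication complexity theory," FOCS, 1986.
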